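# Estimating Correlation Clustering Cost in Streams via Jaccard Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Shah, and Wang [ASW23] showed that one pass over a dynamic stream suffices to estimate the optimal correlation clustering cost, up to a constant factor and an additive error $\delta n^2$, in $O(\log^2 n/\delta^5)$ words.

We give a short, self-contained proof of this theorem. Sum, over the positive edges, the Jaccard distance between the neighborhoods of the two endpoints. This sum is within a factor of $3$ of the optimal cost in both directions, and it can be estimated by a sketch with four counters per sample. The proof also lowers the space to $O(\log n/\delta)$ words. A separate short argument recovers the companion theorem of [ASW23], with factor $3$ and without the exponential dependence on $1/\delta$.

## 1 Introduction

An instance of correlation clustering [BBC04] is a complete graph on $n$ vertices in which each pair is labeled $(+)$ or $(-)$. A partition of the vertices pays for each $(+)$ pair that it separates and each $(-)$ pair that it keeps together. The least possible payment, $\mathsf{OPT}$, measures how well the input can be clustered.

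A streaming algorithm with polylogarithmic memory has no room for a partition, but Assadi, Shah, and Wang [ASW23] showed that it can still estimate $\mathsf{OPT}$. Call a number $Z$ an *$(\alpha,\beta)$-approximation* if
$$\mathsf{OPT}\le Z\le \alpha\cdot\mathsf{OPT}+\beta .$$
Theorem 1 of [ASW23] gives an $(O(1),\delta n^2)$-approximation in $O(\log^2 n/\delta^5)$ words. Their Theorem 2 gives a $(3+\gamma,\delta n^2)$-approximation in $O(2^{7/(6\delta)}\log^2 n/(\gamma\delta^5))$ words. They also prove lower bounds, which we do not revisit. The problem has since been studied in multi-pass node-arrival streams [LVZ26].

The proof of their first theorem needs the sparse-dense decomposition of [AW22], two charging arguments, and nested sampling procedures for edges and non-edges. This suggests the following question.

> *Is there an explicit formula that determines $\mathsf{OPT}$ up to a constant factor and is easy to sketch?*

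### 1.1 Our Contributions

We show that there is, and obtain the main theorem of [ASW23] in a stronger form.

> **Result 1.** One pass over a dynamic stream and $O(\log n/\delta)$ words suffice for a $(54,\delta n^2)$-approximation with high probability.

For completeness, we also cover their second theorem. This part streamlines known ideas and is not used for Result 1.

> **Result 2.** One pass over a dynamic stream and $O(\log n/\delta^4)$ words suffice for a $(3,\delta n^2)$-approximation with high probability.

### 1.2 Our Techniques

**The earlier routes.** The shortest earlier route that we know to the theorem of [ASW23] goes through Bonchi, García-Soriano, and Kutzkov [BGK13]. Their local algorithm makes non-adaptive queries, so it can be run on a stream, and they point out its use for estimating the cost. This route has three ingredients:

1. the bad-triangle analysis of the iterative Pivot algorithm [ACN05];
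2. a bound on the number of edges left when Pivot is stopped early, proved in [GKBT20] by a quadratic recurrence;
3. a sampling step that evaluates several runs and selects a good one.

**Result 1.** We replace the iterative process by a single sum $J$ of Jaccard distances. There is then no decomposition, triangle packing, or early stopping to analyze. Non-edges and low-degree vertices need no separate estimators.

Davies, Moseley, and Newman [DMN23] introduced this distance to correlation clustering as the *correlation metric*. The bound $J=O(\mathsf{OPT})$ is theirs [DMN24, Appendix C], and we include its short proof. They also observed that the fractional cost of the metric on *negative* pairs can be far above $\mathsf{OPT}$. They therefore adjust the metric before rounding it by ball growing.

Our main step is the converse bound $\mathsf{OPT}\le 3J$, which we have not found in earlier work. It shows that an estimator may ignore the negative pairs altogether. The proof groups the vertices by one round of Broder's MinHash [Bro97], and then makes a vertex a singleton if it risks more negative disagreements than its degree. Similar comparisons with the degree appear in [DMN24] and [ASW23].

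To estimate $J$, we apply the sign sketch of [AMS96] to random pairs of vertices. Cao, Roche, and Su [CRS25] likewise compare neighborhoods by random projections, for the min-max objective.

**Result 2.** We use the clustering of [BGK13] and the bad-triangle idea of [ACN05], applied step by step as in [CM23]. Each tested pair receives fresh pivots, which removes the selection step. Both error terms are then bounded by exchanging a pivot with an endpoint of the tested pair.

## 2 Preliminaries

**Notation.** Let $V$ be the vertex set, with $n=|V|\ge2$, and let $E$ be the set of $(+)$ pairs. We call these pairs *edges* and the $(-)$ pairs *non-edges*. The set $N[v]$ consists of $v$ and its neighbors along edges, and $d(v):=|N[v]|\ge 1$. We write $\triangle$ for symmetric difference. A *disagreement* of a clustering is an edge between two clusters or a non-edge inside one. The cost of a clustering is its number of disagreements.

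**The streaming model.** As in [ASW23], the stream inserts and deletes labels, and each pair carries exactly one label at the end. A word has $O(\log n)$ bits, and *high probability* means probability at least $1-1/n$. We assume $0<\delta\le1$.

Our algorithms ignore updates to $(-)$ labels. Each counter they keep is an affine function of the indicator vector of $E$, with integer coefficients and final value in $[-n,n]$. It can therefore be maintained modulo $2n+1$, in one word, under both insertions and deletions.

**Standard technical tools.** Besides Chebyshev's inequality, we use two textbook facts.

* *Hoeffding's inequality.* The average of $t$ independent $[0,1]$-valued variables exceeds its mean by at least $x$ with probability at most $e^{-2tx^2}$. The same bound holds for the lower tail.
* *Four-wise independence.* A family of four-wise independent uniform signs $\sigma:V\to\{\pm1\}$ can be stored in $O(1)$ words (see [AMS96]).

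## 3 An Algorithm based on Jaccard Distances

This section proves Result 1.

**Theorem 1.** *A single-pass dynamic streaming algorithm using $O(\log n/\delta)$ words can output a $(54,\delta n^2)$-approximation of $\mathsf{OPT}$ with high probability.*

We first compare $\mathsf{OPT}$ with the following quantity, and then sketch it.

**Definition 1.** The *Jaccard sum* of the graph is
$$J:=\sum_{uv\in E}\frac{|N[u]\triangle N[v]|}{|N[u]\cup N[v]|}.$$

### 3.1 Using the Jaccard Sum for Correlation Clustering

**Lemma 3.1** (cf. [DMN24])**.** $J\le 3\cdot\mathsf{OPT}$.

*Proof.* Fix an optimal clustering and let $C(v)$ be the cluster of $v$. The number of disagreements at $v$ is $e(v):=|N[v]\triangle C(v)|$, so $\sum_v e(v)=2\,\mathsf{OPT}$.

At most $\mathsf{OPT}$ edges join different clusters, and each contributes at most $1$ to $J$. For an edge $uv$ with $C(u)=C(v)$, the triangle inequality gives $|N[u]\triangle N[v]|\le e(u)+e(v)$. Such an edge thus contributes at most $e(u)/d(u)+e(v)/d(v)$. Each vertex $v$ lies on fewer than $d(v)$ edges, so these contributions total at most $\sum_v e(v)=2\,\mathsf{OPT}$. $\square$

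**Lemma 3.2.** $\mathsf{OPT}\le 3J$.

*Proof.* Order $V$ uniformly at random. Let $h(v)$ be the first vertex of $N[v]$, and put $b(v):=|N[h(v)]\setminus N[v]|$. Group the vertices by their value of $h$. Then move every vertex with $b(v)>d(v)$ to a singleton cluster.

A moved vertex $v$ is in at most $d(v)$ disagreements. An unmoved vertex $v$ has at most $b(v)$ non-neighbors in its cluster, because that cluster is contained in $N[h(v)]$. Every other disagreement is an edge whose endpoints have different values of $h$. Hence, for every ordering,
$$\mathsf{OPT}\le \bigl|\{uv\in E: h(u)\ne h(v)\}\bigr|+\sum_{v}\min\{d(v),b(v)\}. \tag{1}$$

We have $h(u)\neq h(v)$ exactly when the first vertex of $N[u]\cup N[v]$ lies in $N[u]\triangle N[v]$. So the first term of (1) has expectation $J$.

For the second term, note that $h(v)$ is uniform on $N[v]$ and that $d(v)+|N[u]\setminus N[v]|=|N[u]\cup N[v]|$. The inequality $\min\{x,y\}\le 2xy/(x+y)$ gives
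$$\mathbb E\bigl[\min\{d(v),b(v)\}\bigr]=\frac1{d(v)}\sum_{u\in N[v]}\min\bigl\{d(v),|N[u]\setminus N[v]|\bigr\}\le 2\sum_{u\in N[v]}\frac{|N[u]\setminus N[v]|}{|N[u]\cup N[v]|}.$$
Now sum over $v$. The terms with $u=v$ vanish, and the two orientations of an edge $uv$ have numerators that add up to $|N[u]\triangle N[v]|$. The right-hand sides therefore sum to $2J$. Taking expectations in (1) proves the lemma. $\square$

### 3.2 The Jaccard-based Algorithm

The clustering in Lemma 3.2 serves only the analysis. The streaming algorithm runs independent copies of the following sketch.

---

**Algorithm 1.** A sketch for the Jaccard sum

**Pre-Processing:** Independently draw uniform vertices $u,v\in V$ and four-wise independent signs $\sigma$.

**During the Stream:** Maintain four counters: $d(u)$, $d(v)$, the indicator of $uv\in E$, and
$$X:=\sum_{w\in N[u]}\sigma(w)-\sum_{w\in N[v]}\sigma(w).$$

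**Post-Processing:** Return $Y:=\dfrac{n^2X^2}{d(u)+d(v)}$ if $uv\in E$, and $Y:=0$ otherwise.

---

**Lemma 3.3.** *The mean $\mu:=\mathbb E[Y]$ satisfies $J\le\mu\le 2J$, and $\mathbb E[Y^2]\le 3n^2\mu$.*

*Proof.* Fix $u,v$ and let $s:=|N[u]\triangle N[v]|$. The common terms in $X$ cancel, leaving a sum of $s$ four-wise independent uniform signs. Expanding gives $\mathbb E_\sigma[X^2]=s$ and
$$\mathbb E_\sigma[X^4]=3s^2-2s\le 3\,(d(u)+d(v))\cdot\mathbb E_\sigma[X^2].$$
Thus $\mathbb E_\sigma[Y^2]\le 3n^2\,\mathbb E_\sigma[Y]$ for all $u,v$, which proves the second claim. Each edge is drawn with probability $2/n^2$, so
$$\mu=\sum_{uv\in E}\frac{2\,|N[u]\triangle N[v]|}{d(u)+d(v)}.$$
The first claim follows because $|N[u]\cup N[v]|\le d(u)+d(v)\le 2\,|N[u]\cup N[v]|$. $\square$

**Finalizing the proof of Theorem 1.** The three lemmas give $\mathsf{OPT}/3\le\mu\le6\,\mathsf{OPT}$. It remains to take a median of means.

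Let $a:=\delta n^2/12$. The average of $t:=\lceil 72/\delta\rceil$ copies of $Y$ has variance at most
$$\frac{3n^2\mu}{t}\le\frac{\mu a}{2}\le\frac14\Bigl(\frac\mu2+a\Bigr)^2 .$$
By Chebyshev's inequality, it is within $\mu/2+a$ of $\mu$ with probability at least $3/4$. Let $M$ be the median of $r:=2\lceil4\ln n\rceil+1$ independent such averages. By Hoeffding's inequality, $|M-\mu|\le\mu/2+a$ except with probability $e^{-r/8}\le1/n$. In that case the output $Z:=6(M+a)$ satisfies
$$\mathsf{OPT}\le3\mu\le Z\le 9\mu+12a\le 54\,\mathsf{OPT}+\delta n^2 .$$
There are $rt=O(\log n/\delta)$ copies of Algorithm 1, and each takes $O(1)$ words. $\square$

## 4 An Algorithm based on Independent Pivot Trials

This section proves Result 2.

**Theorem 2.** *A single-pass dynamic streaming algorithm using $O(\log n/\delta^4)$ words can output a $(3,\delta n^2)$-approximation of $\mathsf{OPT}$, both with high probability and in expectation.*

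Let $k:=\lceil1/\delta\rceil$. As in [BGK13], a sequence $p_1,\dots,p_k$ of vertices defines a clustering $\mathcal P$. Start with $R_0:=V$. At step $i$, let $K_i:=N[p_i]\cap R_{i-1}$ if $p_i\in R_{i-1}$, and let $K_i:=\emptyset$ otherwise. Then put $R_i:=R_{i-1}\setminus K_i$. The clusters of $\mathcal P$ are the nonempty sets $K_i$ and the singletons of $R_k$.

---

**Algorithm 2.** One Pivot trial

**Pre-Processing:** Draw $p_1,\dots,p_k,u,v\in V$ independently and uniformly.

**During the Stream:** Maintain the label of every pair of drawn vertices.

**Post-Processing:** Return $1$ if $u\ne v$ and $uv$ is a disagreement of $\mathcal P$. Otherwise return $0$.

---

Whether a vertex $x$ belongs to $K_i$ depends only on whether $x,p_i\in R_{i-1}$ and whether $x\in N[p_i]$. By induction on $i$, the stored labels determine $\mathcal P$ on the drawn vertices. So a trial can be carried out in $O(k^2)$ words.

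**Lemma 4.1.** *The probability $q$ that a trial returns $1$ satisfies*
$$\frac{2\,\mathsf{OPT}}{n^2}\le q\le\frac{6\,\mathsf{OPT}}{n^2}+\frac1k .$$

*Proof.* The lower bound holds because $\mathcal P$ has at least $\mathsf{OPT}$ disagreements and is independent of $(u,v)$.

For the upper bound, note that $R_{i-1}$ depends only on $p_1,\dots,p_{i-1}$. Given $R_{i-1}$, the vertices $p_i,u,v$ are independent and uniform, so we may permute their roles. A disagreement on $uv$ can arise in two ways.

*Some step removes $u$ or $v$.* Let $i$ be the first such step. Either $uv$ is an edge and $N[p_i]$ contains exactly one endpoint, or $uv$ is a non-edge and $N[p_i]$ contains both. In both cases the following event occurs:
$$B_i:\quad p_i,u,v\text{ are distinct vertices of }R_{i-1}\text{ that span exactly two edges.}$$
The events $B_i$ are disjoint, since $B_i$ forces step $i$ to be the first one that removes $u$ or $v$.

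Fix an optimal clustering, and let $D$ be the event that $uv$ is one of its disagreements. Every clustering has a disagreement among three vertices that span exactly two edges. As $B_i$ is symmetric in $p_i,u,v$, we get $\Pr[B_i]\le3\Pr[B_i\cap D]$. Therefore
$$\sum_i\Pr[B_i]\le3\Pr[D]=\frac{6\,\mathsf{OPT}}{n^2}.$$

*Both $u$ and $v$ remain in $R_k$.* Then $uv$ must be an edge. For each $i$, exchanging $v$ with $p_i$ gives
$$\Pr[u,v\in R_k,\ uv\in E]\le\Pr[u,v\in R_{i-1},\ uv\in E]=\Pr[u,p_i\in R_{i-1},\ up_i\in E]\le\Pr[u\in K_i].$$
The sets $K_i$ are disjoint, so averaging over $i$ bounds the left side by $1/k$. $\square$

**Finalizing the proof of Theorem 2.** Let $\hat q$ be the average of $\lceil2\ln(2n)/\delta^2\rceil$ independent trials, and output $Z:=\frac{n^2}{2}(\hat q+\delta/2)$. By Hoeffding's inequality, $|\hat q-q|\le\delta/2$ with probability at least $1-1/n$. In that case Lemma 4.1 gives
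$$\mathsf{OPT}\le\frac{n^2q}{2}\le Z\le\frac{n^2(q+\delta)}2\le3\,\mathsf{OPT}+\delta n^2 .$$
The same bounds hold for $\mathbb E[Z]=\frac{n^2}{2}(q+\delta/2)$. The total space is $O(k^2\log n/\delta^2)=O(\log n/\delta^4)$ words. $\square$

## References

[ACN05] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. STOC 2005.

[AMS96] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

[ASW23] S. Assadi, V. Shah, and C. Wang. Streaming algorithms and lower bounds for estimating correlation clustering cost. NeurIPS 2023.

[AW22] S. Assadi and C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. ITCS 2022. arXiv:2109.14528.

[BBC04] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.

[BGK13] F. Bonchi, D. García-Soriano, and K. Kutzkov. Local correlation clustering. arXiv:1312.5105.

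[Bro97] A. Z. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[CM23] S. Chakrabarty and K. Makarychev. Single-pass Pivot algorithm for correlation clustering. Keep it simple! arXiv:2305.13560.

[CRS25] N. Cao, S. Roche, and H.-H. Su. Min-max correlation clustering via neighborhood similarity. arXiv:2502.12519.

[DMN23] S. Davies, B. Moseley, and H. Newman. Fast combinatorial algorithms for min max correlation clustering. arXiv:2301.13079.

[DMN24] S. Davies, B. Moseley, and H. Newman. Simultaneously approximating all $\ell_p$-norms in correlation clustering. arXiv:2308.01534.

[GKBT20] D. García-Soriano, K. Kutzkov, F. Bonchi, and C. Tsourakakis. Query-efficient correlation clustering. WWW 2020. arXiv:2002.11557.

[LVZ26] K. Liu, S. D. Villalobos, and Q. Zhang. Estimating correlation clustering cost in node-arrival stream. arXiv:2605.07091.
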